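# A CRITICAL EXPONENT FOR THE STEIN EFFECT UNDER POWER LOSS AND UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean $\mu$ of a $p$-variate normal vector $X$ is to be estimated under the loss $\sum_j|\delta_j-\mu_j|^q$. The covariance matrix is completely unknown, and an independent Wishart matrix with $n$ degrees of freedom is available. It is shown that $X$ is admissible in every dimension when $q>n+3$. When $1<q<n+3$, $p\ge3$ and $n\ge5$, an estimator with everywhere smaller risk is constructed from a holomorphic "seed" function. If the covariance matrix is known to be diagonal, both statements hold with $2n+6$ in place of $n+3$. The critical values themselves are not decided.

## 1. Introduction.

Let $X$ have the distribution $N_p(\mu,\Sigma)$, where $\mu$ and the positive definite matrix $\Sigma=((\sigma_{jl}))$ are unknown. Independently of $X$ one observes $W=ZZ'$, where the $n\ge1$ columns of $Z$ are independent $N_p(0,\Sigma)$ vectors. A normal sample of size $N$ reduces to this model with $n=N-1$. The case $p>n$ is allowed. Write $\sigma_j=\sigma_{jj}^{1/2}$, fix $q>1$, and let the loss be

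$$L(\delta;\mu,\Sigma)=\Big(\sum_j\sigma_j^q\Big)^{-1}\sum_j|\delta_j-\mu_j|^q. \tag{1.1}$$

The estimator $X$ has constant risk $c_q=E|N(0,1)|^q$ and is minimax for each fixed $\Sigma$. Thus an estimator is minimax exactly when its risk nowhere exceeds that of $X$. The normalizing factor does not affect this comparison and is dropped from now on. When $\Sigma$ is unrestricted, a linear change of variables extends everything to the loss $\|T'(\delta-\mu)\|_q^q$, with $T$ known and nonsingular. At $q=2$ this is arbitrary quadratic loss.

For known $\Sigma$, the inadmissibility of $X$ found by Stein (1956) depends very little on the loss. Brown (1966) proved it for $p\ge3$ and a wide class of losses. Explicit improvements were given by Berger (1978) for polynomial loss, and by Fourdrinier, Ouassou and Strawderman (2008) for $q=4$ in spherically symmetric models. The effect is known to be altered by weights depending on $\mu$ (Brown, 1980), and to be absent on finite sample spaces (Gutmann, 1982).

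For unknown $\Sigma$ and $q=2$, Berger and Bock (1976) treated the diagonal case. Berger et al. (1977), Gleser (1979) and Berger and Haff (1983) treated unrestricted $\Sigma$. Gleser (1986) obtained a short proof of domination for $p\ge3$ and $n>p+1$, by defining the estimator indirectly through a seed function. Later work includes Chételat and Wells (2012) on invariant quadratic loss, and the asymptotic results of Wang et al. (2014).

Is the restriction to quadratic loss in these papers only a matter of technique? The known-covariance theory suggests that it is. The present paper shows that it is not.

- If $q>n+3$, then $X$ is the only minimax estimator, and hence is admissible, for every $p$.
- If $1<q<n+3$, $p\ge3$ and $n\ge5$, then $X$ is strictly dominated. This includes every pair $(n,p)$ considered by Gleser (1986).
- If $\Sigma$ is known to be diagonal, both statements hold with $2n+6$ in place of $n+3$.

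For $p\ge3$ and $n\ge5$, ignorance of the correlations therefore exactly halves the critical exponent. I know of no earlier result in either direction for $q\ne2$, $p\ge3$ and unrestricted $\Sigma$.

Section 2 gives a method of construction. It follows Gleser's idea of specifying a seed rather than the estimator, but the seed is now a known-covariance rule continued to complex $\Sigma$. Section 3 applies the method. Section 4, which can be read independently, proves admissibility. Section 5 treats diagonal $\Sigma$.

## 2. Estimators from holomorphic seeds.

The loss is a sum over coordinates, so it suffices to improve on $X$ in the first three. In this section and the next, $p=3$ and $n\ge5$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on the data or on $\mu,\Sigma$. The same holds for $c$ and $C$. Expectation over $W$ alone is written $E_W$.

Let $\mathcal T$ be the convex set of complex symmetric matrices $\Theta=((\theta_{jl}))$ with $\operatorname{Re}\Theta$ positive definite. Always write $\Sigma=\Theta^{-1}$. Since $\operatorname{Re}\Sigma=\bar\Sigma(\operatorname{Re}\Theta)\Sigma$, also $\Sigma\in\mathcal T$. Fractional powers are the holomorphic branches that are positive for real $\Theta$.

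In any dimension, if $\operatorname{Re}\Theta\ge\Gamma>0$ and $J$ is a set of indices, then

$$|\det\Theta|\ge\det\Gamma,\qquad \operatorname{Re}\,(\Sigma_{JJ})^{-1}\ge((\Gamma^{-1})_{JJ})^{-1}. \tag{2.1}$$

The first inequality follows by simultaneously diagonalizing the real and imaginary parts. For the second, extend $v\in\mathbb C^J$ to the vector $\tilde v$ for which $\Theta\tilde v$ vanishes off $J$. Then $v^*(\Sigma_{JJ})^{-1}v=\tilde v^*\Theta\tilde v$. Take real parts, and note that $\tilde v^*\Gamma\tilde v\ge v^*((\Gamma^{-1})_{JJ})^{-1}v$.

For real $\Sigma_0=\Theta_0^{-1}$, an index $0$ will denote evaluation at $\Sigma_0$. Put

$$\mathcal T(\Sigma_0)=\{\Theta\in\mathcal T:\operatorname{Re}\Theta\ge\Theta_0/4\},\qquad s_j=|\sigma_{jj}|/\sigma_{0j}^2,\qquad s=\min(1,s_1,s_2,s_3).$$

By (2.1), $s_j\le4$ on $\mathcal T(\Sigma_0)$.

Finding unbiased estimators by Laplace inversion is classical; see Tate (1959), and Herz (1955) for transforms of matrix argument. The following lemma supplies the bounds needed here.

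**LEMMA 1.** *Let $\varphi(x,\Theta)$ be continuous on $\mathbb R^3\times\mathcal T$, holomorphic in $\Theta$, and real for real $\Theta$. Suppose that $|\varphi|\lesssim|\theta_{jj}|^{-1/2}|\det\Theta|^{-\lambda}$ for some $j$ and some $\lambda>0$. Then there is a continuous real function $t(x,W)$ such that, for every real $\Sigma$,*

$$E_W\,t(x,W)=\varphi(x,\Theta),\qquad |t(x,W)|\lesssim w_{jj}^{1/2}(\det W)^\lambda. \tag{2.2}$$

*If also $0\le r<n/2$ and $|\varphi(x,\cdot)|^2\le Bs^{-r}$ on $\mathcal T(\Sigma_0)$ for a given $x$, then under $\Sigma_0$,*

$$E_W\big[t^2(x,W)\,e^{\operatorname{tr}(\Theta_0W)/4}\big]\le C(n,r)B. \tag{2.3}$$

**PROOF.** Fix $x$, and work first with matrices of order $n-1$, marked by tildes. In that dimension the Wishart density is $c(\det\tilde\Theta)^{n/2}e^{-\operatorname{tr}(\tilde\Theta\tilde W)/2}$ on the positive definite cone. Suppose that $\tilde t$ is square integrable under every real $\tilde\Sigma$. Its expectation extends to a holomorphic function $\tilde\varphi$, and Plancherel's theorem gives

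$$E_{\tilde\Sigma}|\tilde t|^2=\int|\tilde\varphi(\tfrac12\tilde\Sigma^{-1}+iY)|^2\,\nu(dY). \tag{2.4}$$

Here $Y$ is real symmetric, and $\nu$ has density proportional to $|\det(\frac12\tilde\Sigma^{-1}+iY)|^{-n}$. Taking $\tilde t=1$ shows that $\nu$ is a probability measure.

Now define $\tilde\varphi(\tilde\Theta)=\varphi(x,\Theta)$, where $\Sigma$ is the leading $3\times3$ block of $\tilde\Theta^{-1}$. By (2.1), $\tilde\varphi$ is bounded on each set $\operatorname{Re}\tilde\Theta\ge\Gamma>0$.

The Paley–Wiener theorem for cones (Stein and Weiss, 1971, Chapter III, Theorem 3.1) states the following. A function holomorphic for $\operatorname{Re}\tilde\Theta>0$, whose $L^2$ norms in $\operatorname{Im}\tilde\Theta$ are uniformly bounded, is the Laplace transform of an $L^2$ function on the positive definite cone. Apply this to every translate, by a matrix $\Gamma>0$, of $c^{-1}\tilde\varphi(\tilde\Theta)(\det\tilde\Theta)^{-n/2}$. Uniqueness of Laplace transforms yields a single real function $\tilde t$ that is unbiased for $\tilde\varphi$ and square integrable under every $\tilde\Sigma$.

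Let $W$ be the leading block of $\tilde W$, and put $t=E[\tilde t\mid W]$ under $\tilde\Sigma=\operatorname{diag}(\Sigma,I)$. By sufficiency $t$ does not depend on $\Sigma$, and it is unbiased for $\varphi$.

To prove (2.3), take $\tilde\Sigma=\operatorname{diag}(2\Sigma_0,I)$ in (2.4). By (2.1), the integral involves only $\Theta\in\mathcal T(\Sigma_0)$. A multiple of $w_{ll}^{-r/2}$ is unbiased for $\sigma_{ll}^{-r/2}$, and it is square integrable because $r<n/2$. Applying (2.4) to this statistic gives $\int s_l^{-r}d\nu=C(n,r)$. Since $s^{-r}\le1+\sum_ls_l^{-r}$, it follows that $E_{2\Sigma_0}t^2\le CB$. Inserting the ratio of the two Wishart densities gives (2.3).

For the pointwise bound, return to order 3. Fourier inversion along $\Theta=\Gamma+iY$ gives

$$t(x,W)=C(\det W)^{(4-n)/2}\int\varphi(x,\Theta)(\det\Theta)^{-n/2}e^{\operatorname{tr}(\Theta W)/2}\,dY, \tag{2.5}$$

provided the integral converges absolutely. After a linear change of variables, it is enough that

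$$\int|1+iY_{11}|^{-1/2}\,|\det(I+iY)|^{-n/2-\lambda}\,dY<\infty. \tag{2.6}$$

Let $A_k=I+iY_k$ be the leading $k\times k$ block. Then $\det A_k=(\det A_{k-1})(1+iY_{kk}+v'A_{k-1}^{-1}v)$, where $v$ is the off-diagonal part of the last column of $Y_k$. The last factor has real part $1+v'(I+Y_{k-1}^2)^{-1}v$. Hence

$$\iint|\det A_k|^{-\beta}\,dY_{kk}\,dv=C|\det A_{k-1}|^{1-\beta},\qquad \beta>(k+1)/2.$$

Since $n/2+\lambda>5/2$, this can be used for $k=3$ and then for $k=2$. What remains is $\int|1+iY_{11}|^{3/2-n/2-\lambda}dY_{11}$, which is finite.

Thus (2.5) defines a version of $t$ that is continuous in $(x,W)$ and independent of $\Gamma$. Choose $\Gamma=W^{-1}$ and substitute $\Theta=W^{-1/2}(I+iY)W^{-1/2}$. The Jacobian is $(\det W)^{-2}$, so (2.6) gives $|t|\lesssim((W^{-1})_{jj})^{-1/2}(\det W)^\lambda$. This implies (2.2). □

Call $h=(h_1,h_2,h_3)$ a *seed* if each $h_j(x,\Theta)$ is continuous, holomorphic in $\Theta$, real for real $\Theta$, and satisfies

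$$|h_j(x,\Theta)|\lesssim|\theta_{jj}|^{-1/2}\quad\text{on }\mathbb R^3\times\mathcal T. \tag{2.7}$$

Write $\psi(z)=|z|^{q-1}\operatorname{sgn}z$ and $\zeta_j=(X_j-\mu_j)/\sigma_j$.

**THEOREM 1.** *Let $p=3$ and $n\ge5$, let $\mathcal S$ be a set of real positive definite matrices, and let $h$ be a seed. Suppose that there are $r\in[0,n/2)$ and functions $U_j$ with values in $(0,\infty]$ such that*

$$|h_j(x,\Theta)|^2\lesssim\sigma_{0j}^{2-q}\,U_j(x,\Sigma_0)\,s^{-r}\qquad(\Sigma_0\in\mathcal S,\ \Theta\in\mathcal T(\Sigma_0)), \tag{2.8}$$

*and, for all $\mu$ and all $\Sigma\in\mathcal S$,*

$$\sum_j\sigma_j^{q-1}E[\psi(\zeta_j)h_j(X,\Theta)]\gtrsim\sum_jE[(1+|\zeta_j|^{q-2})U_j(X,\Sigma)]. \tag{2.9}$$

*Then some estimator $X-\varepsilon t(X,W)$ has strictly smaller risk than $X$ for all $\mu$ and all $\Sigma\in\mathcal S$.*

**PROOF.** Choose $\lambda>0$ with $r+6q\lambda<n/2$, and put

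$$g=(\det\Sigma)^\lambda\prod_l(1+\sigma_{ll})^{-q\lambda}.$$

Since $|1+\sigma_{ll}|\ge\max(1,|\sigma_{ll}|)$, one has $|g|\le|\det\Theta|^{-\lambda}$ on $\mathcal T$, and $|g|\lesssim g_0s^{-3q\lambda}$ on $\mathcal T(\Sigma_0)$. Let $t_j$ be the estimator of $gh_j$ given by Lemma 1.

For real $\Sigma$, Hadamard's inequality gives $g\le1$, and also $g(\det\Sigma)^{\lambda(q-2)}\le1$ if $q>2$. In the latter case (2.2) gives

$$|t_j|^{q-2}\lesssim\sigma_j^{q-2}(\det\Sigma)^{\lambda(q-2)}e^{\operatorname{tr}(\Theta W)/4}.$$

Therefore (2.3) yields, for $\Sigma\in\mathcal S$,

$$\sigma_j^{q-2}E_Wt_j^2+1_{\{q>2\}}E_W|t_j|^q\lesssim g\,U_j(x,\Sigma).$$

Now use the inequality

$$|z-t|^q\le|z|^q-q\psi(z)t+C\big(|z|^{q-2}t^2+1_{\{q>2\}}|t|^q\big),$$

which follows by treating $|t|\le|z|/2$ and $|t|>|z|/2$ separately. Since $X$ and $W$ are independent, $t_j$ may be replaced by $gh_j$ in the expectation of the linear term. By (2.9), for $0<\varepsilon\le1$ the risk difference is at most

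$$(-c\varepsilon+C\varepsilon^2)\,g\sum_jE[(1+|\zeta_j|^{q-2})U_j(X,\Sigma)].$$

This is negative for small $\varepsilon$. □

## 3. Minimax estimators when $q<n+3$.

Suppose that $1<q<n+3$. Choose $a$ with

$$\max(0,q-n-2)<a<\min(1,q-1).$$

Then choose $\eta>0$ so small that $\eta(q+4)\le\frac12$ and

$$r=\tfrac12(q-2-a)_++\tfrac12(2-q)_++3\eta<n/2. \tag{3.1}$$

Fix an integer $m\ge1/\eta$. Constants $A\ge1$ and $0<\gamma\le1$ will be chosen later.

Let $\phi$ be the standard normal density. Then $k(z)=c_q^{-1}\int_{|z|}^\infty v^{q-1}\phi(v)\,dv$ is a probability density, and $-c_qk'=\psi\phi$. Let $P$ be the Taylor polynomial of degree $m$ at $v=0$ of $e^{v^2/2}/\int e^{vz}k(z)\,dz$. Comparing coefficients of $v$ shows that

$$\int [P(d/dz)f]\,k\,dz=\int f\phi\,dz\quad\text{for every polynomial $f$ of degree at most }m. \tag{3.2}$$

For $x\in\mathbb R^3$ and $\Theta\in\mathcal T$, define

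$$y_j=x_j/\sigma_j,\qquad u_j=\sigma_j(\Theta x)_j,\qquad\kappa_j=\theta_{jj}\sigma_{jj},\qquad\partial_j=\sigma_j^{-1}\sum_l\sigma_{jl}\frac{\partial}{\partial x_l},$$

$$\Lambda=A\Big(1+\sum_l\kappa_l^\eta\Big),\qquad H=\Lambda+x'\Theta x,\qquad b=\Big(\sum_l\sigma_l^{-q\eta}(1+\kappa_l^\eta)\Big)^{-1/\eta}.$$

Then

$$\partial_jy_j=\partial_ju_j=1,\qquad\partial_jH=2y_j,\qquad\sum_ju_jy_j=x'\Theta x. \tag{3.3}$$

With $J=\{1,2,3\}\setminus\{j\}$, put $M_j=x_J'(\Sigma_{JJ})^{-1}x_J=x'\Theta x-u_j^2/\kappa_j$, and let

$$\omega_j=\frac{|x_j|/\sigma_j+M_j^{1/2}}{\Lambda^{1/2}H^{1/2}},\qquad\chi(\omega)=\Big[1-\Big(\frac{\omega}{1+\omega}\Big)^{m+1}\Big]^{m+2}.$$

The seed is

$$h_j=b\Lambda^{-2}\sigma_j^{1-q}F_j,\qquad F_j=\chi(\omega_j)(K_j+\gamma G_j), \tag{3.4}$$

where

$$K_j=P(\partial_j)\frac{u_j}{H},\qquad G_j=y_j(1+y_j^2)^{-a/2}H^{a/2-1}.$$

The leading part of (3.4) shrinks in the direction $Q^{-1}\Sigma^{-1}x$ of Berger (1976), with $Q=\operatorname{diag}(\sigma_j^{q-2})$. The factor $b$ plays the role of the smallest eigenvalue in Gleser (1986). The operator $P(\partial_j)$ corrects for the nonquadratic loss, and $\chi$ controls the seed at complex $\Theta$. The term $G_j$ moves some of the gain toward the plane $x_j=0$, where underestimating $\sigma_j$ is most costly.

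By (3.3), $\partial_j^lH^{-1}$ is a linear combination of the terms $H^{-1}(y_j/H)^{l-2v}H^{-v}$, $0\le v\le l/2$. Also

$$\partial_j^l(u_j/H)=u_j\,\partial_j^lH^{-1}+l\,\partial_j^{l-1}H^{-1}. \tag{3.5}$$

**Bounds for complex $\Theta$.** For complex numbers in a fixed sector of opening less than $\pi$, the modulus of the sum is comparable to the sum of the moduli. Here $|\arg\sigma_l|<\pi/4$ and $|\arg\kappa_l|<\pi$, so all terms in the sums defining $\Lambda$ and $b$ have arguments of size at most $\pi/8$. Consequently

$$|\Lambda|\asymp A\Big(1+\sum_l|\kappa_l|^\eta\Big),\qquad|H|\asymp|\Lambda|+|x'\Theta x|,\qquad|b|\asymp\min_l\frac{|\sigma_l|^q}{1+|\kappa_l|}. \tag{3.6}$$

Moreover $\operatorname{Re}H>0$, $\operatorname{Re}y_j^2\ge0$, and $\omega_j$ lies in the sector $|\arg\omega|\le9\pi/16$. Thus $h_j$ is continuous and is holomorphic in $\Theta$. With $\Omega_j=1+|\omega_j|$,

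$$|\chi(\omega_j)|\lesssim\Omega_j^{-m-2},\qquad|H|+|y_j|^2+|M_j|\lesssim|\Lambda||H|\,\Omega_j^2.$$

It follows that $|y_j/H|\lesssim\Omega_j$ and $|u_j|^2\lesssim|\kappa_j||\Lambda||H|\,\Omega_j^2$. Together with (3.5) and $|G_j|\le|y_j|^{1-a}|H|^{a/2-1}$, this gives

$$|K_j|+|G_j|\lesssim(1+|\kappa_j|)^{1/2}|\Lambda|^{1/2}|H|^{-1/2}\,\Omega_j^{m+1}.$$

Hence $|F_j|^2\lesssim(1+|\kappa_j|)|\Lambda|^2/(|H|+|y_j|^2)$. Bounding one factor $|b|$ by (3.6),

$$|h_j|^2\lesssim\frac{|b|\,|\Lambda|^{-2}\,|\sigma_j|^{2-q}}{|H|+|y_j|^2}. \tag{3.7}$$

Bounding the other factor in the same way gives $|h_j|^2\lesssim|\sigma_{jj}/\kappa_j|=|\theta_{jj}|^{-1}$. This is (2.7).

On $\mathcal T(\Sigma_0)$ one has $|\theta_{ll}|\ge\theta_{0ll}/4$ and $|x'\Theta x|\ge x'\Theta_0x/4$. Also $\kappa_{0l}\ge1$ and $|\sigma_l|^q/|\kappa_l|=|\sigma_l|^{q-2}/|\theta_{ll}|$. So (3.6) gives

$$|\Lambda|\gtrsim s^\eta\Lambda_0,\qquad|H|\gtrsim s^\eta H_0,\qquad|b|\lesssim s^{-(2-q)_+/2}\,b_0.$$

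The denominator in (3.7) is at least $|H|^{1-a/2}|y_j|^a$, and

$$|\sigma_j|^{2-q}|y_j|^{-a}=\sigma_{0j}^{2-q}\,|y_{0j}|^{-a}\,s_j^{-(q-2-a)/2}.$$

Therefore (2.8) holds with $r$ as in (3.1) and

$$U_j=b\Lambda^{-2}|y_j|^{-a}H^{a/2-1}. \tag{3.8}$$

**The gain for real $\Sigma$.** Until $A$ and $\gamma$ are chosen, the constants below do not depend on them.

Write $X=\mu+\zeta_j\Sigma_{\cdot j}/\sigma_j+\xi$, where $\Sigma_{\cdot j}$ is the $j$th column and $\xi$ is independent of $\zeta_j$. Let $E_j$ denote expectation when the density of $\zeta_j$ is changed from $\phi$ to $k$. The function $F_j$ is bounded and locally Lipschitz, so integration by parts in $\zeta_j$ gives

$$E[\psi(\zeta_j)F_j(X)]=c_qE_j[\partial_jF_j(X)]. \tag{3.9}$$

Let $\rho^2=(X-\mu)'\Theta(X-\mu)$. It is the sum of $\zeta_j^2$ and an independent $\chi^2_2$ variable. Under $E$ or $E_j$ its law is free of the parameters and has all moments. Furthermore,

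$$\Big(\frac{H(X)}{H(\mu)}\Big)^{\pm1}\le2(1+\rho^2),\qquad\Big(\frac{1+y_j^2(X)}{1+y_j^2(\mu)}\Big)^{\pm1}\le2(1+\rho^2). \tag{3.10}$$

For real $\Sigma$ one has $y_j^2\le H$, $M_j\le H$, $u_j^2\le\kappa_jH$ and $1\le\kappa_j\le\Lambda^m$. Hence, by (3.5),

$$|\partial_j^l(u_j/H)|\lesssim\kappa_j^{1/2}H^{-(l+1)/2},\qquad\kappa_j^{1/2}\Lambda^{-(m+1)/2}\le A^{-1/2}. \tag{3.11}$$

Expand $\partial_j(u_j/H)$ to degree $m$ in $\zeta_j$ about $0$, with $\xi$ fixed. By (3.11) its derivative of order $m+1$ is $O(A^{-1/2}/H)$. Apply (3.2) to the Taylor polynomial. Bound the remainder and its first $m$ derivatives using (3.10). The result is

$$\big|E_j[\partial_jK_j]-E[\partial_j(u_j/H)]\big|\lesssim A^{-1/2}/H(\mu).$$

By (3.3), $\sum_j\partial_j(u_j/H)=3/H-2x'\Theta x/H^2\ge1/H$. Thus

$$\sum_jE_j[\partial_jK_j]\ge(c-CA^{-1/2})/H(\mu). \tag{3.12}$$

Next consider the factor $\chi$. Both terms in the numerator of $\omega_j$ are seminorms bounded by $(x'\Theta x)^{1/2}$. Hence $0\le\omega_j\le2\Lambda^{-1/2}$, and $|\partial_j\omega_j|\le4(\Lambda H)^{-1/2}$ almost everywhere. So

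$$|1-\chi(\omega_j)|+H^{1/2}|\partial_j\chi(\omega_j)|\lesssim\Lambda^{-(m+1)/2},$$

and (3.11) gives

$$\big|\partial_j\{(1-\chi(\omega_j))K_j\}\big|\lesssim A^{-1/2}/H. \tag{3.13}$$

Put $V_j=(1+y_j^2)^{-a/2}H^{a/2-1}$. Direct differentiation gives $\partial_jG_j\ge(1-a)V_j-2/H$, and $|G_j|\le H^{-1/2}$. For large $A$ one has $\frac12\le\chi(\omega_j)\le1$, and then

$$\partial_j\{\chi(\omega_j)G_j\}\ge\tfrac12(1-a)V_j-C/H. \tag{3.14}$$

Combining (3.10) and (3.12)–(3.14),

$$\sum_jE_j[\partial_jF_j]\ge\frac{c-CA^{-1/2}-C\gamma}{H(\mu)}+c\gamma\sum_jV_j(\mu).$$

Fix $A$ large and $\gamma$ small, so that the first term is nonnegative. By (3.9), the left side of (2.9) is then $\gtrsim b\Lambda^{-2}\sum_jV_j(\mu)$.

It remains to bound the right side of (2.9). For standard normal $\zeta$ and all real $y$,

$$E\big[(1+|\zeta|^{q-2})\,e^{C|\zeta|}\,|y+\zeta|^{-a}\big]\lesssim(1+y^2)^{-a/2}. \tag{3.15}$$

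For $|y|\le1$ this holds because $a+(2-q)_+<1$. For $|y|>1$, split the integral at $|\zeta|=|y|/2$. By (3.8), (3.10) and (3.15), the right side of (2.9) is $\lesssim b\Lambda^{-2}\sum_jV_j(\mu)$. Thus (2.9) holds.

**THEOREM 2.** *Let $p\ge3$, $n\ge5$ and $1<q<n+3$. There is an estimator whose risk under (1.1) is strictly less than that of $X$ for all $\mu$ and all positive definite $\Sigma$.*

**PROOF.** Apply Theorem 1 with the seed (3.4) to the first three coordinates of $X$ and the leading $3\times3$ block of $W$. Estimate each remaining $\mu_j$ by $X_j$. □

## 4. Admissibility when $q>n+3$.

The argument is a variant of the method of Blyth (1951). When $\sigma_1=\sigma$ is large, all $n+1$ observations on the first coordinate are of moderate size with probability of order $\sigma^{-n-1}$. An adjustment of $X_1$ on that event costs an amount of order $\sigma^{q-2}$. A prior on the correlations will prevent the other coordinates from repaying this cost.

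Let $q>n+3$, so that $q>4$. By homogeneity and strict convexity,

$$|z-t|^q\ge|z|^q-q\psi(z)t+c|z|^{q-2}t^2. \tag{4.1}$$

Suppose that the risk of $\delta$ nowhere exceeds that of $X$, and regard $\delta$ as a function of $(X,Z)$. Constants in this section depend only on $n,p,q$.

Fix $\sigma>0$ and $T\ge1$. Let $v\sim N(0,T^2)$ and $B_2,\dots,B_p\sim N(0,1)$ be independent. Define a prior by

$$\beta=(\sigma,B_2,\dots,B_p)',\qquad\mu=v\beta,\qquad\Sigma=\beta\beta'+\operatorname{diag}(0,1,\dots,1). \tag{4.2}$$

Take further independent standard normal variables $e_l,\xi_{jl}$ for $0\le l\le n$, and put $y=v+e_0$. The data can be written as

$$X_1=\sigma y,\qquad Z_{1l}=\sigma e_l,\qquad X_j=B_jy+\xi_{j0},\qquad Z_{jl}=B_je_l+\xi_{jl}\qquad(j\ge2,\ l\ge1).$$

Let $e=(e_1,\dots,e_n)'$, and set

$$\alpha=\frac{T^2}{1+T^2},\qquad\tau^2=\frac1{1+y^2+|e|^2},\qquad\hat B_j=\tau^2\Big(yX_j+\sum_{l\ge1}e_lZ_{jl}\Big).$$

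Given the data, $v\sim N(\alpha y,\alpha)$ and $B_j\sim N(\hat B_j,\tau^2)$, independently. Expectations below include the prior.

**The first coordinate.** The variable $\alpha X_1-\mu_1$ is $N(0,\alpha\sigma^2)$ and is independent of the data. Apply (4.1) conditionally on the data, and use $1-\alpha^{q/2}\lesssim T^{-2}$. This gives

$$E|\delta_1-\mu_1|^q-E|X_1-\mu_1|^q\ge c\,\sigma^{q-2}E(\delta_1-\alpha X_1)^2-C\sigma^q/T^2. \tag{4.3}$$

**The other coordinates.** Fix $j\ge2$. Write $B_j=\hat B_j+\tau N_1$ and $v=\alpha y+\alpha^{1/2}N_2$, where $N_1,N_2$ are independent standard normal variables, independent of the data. Then $X_j-\mu_j=G+\Delta$, where

$$G=-\alpha\tau yN_1-\alpha^{1/2}\hat B_jN_2,\qquad\Delta=X_j-\alpha\hat B_jy-\alpha^{1/2}\tau N_1N_2.$$

Let $E'$ and $\|\cdot\|$ denote expectation and $L^2$ norm given the data, and let $S=\|G+\Delta\|$. The variables $G$ and $\Delta$ are conditionally orthogonal. Each of their higher conditional norms is bounded by a constant times the $L^2$ norm. Since $E'\psi(G)=0$,

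$$|E'\psi(G+\Delta)|\lesssim E'\big[(|G|+|\Delta|)^{q-2}|\Delta|\big]\lesssim S^{q-2}\|\Delta\|.$$

Also $E'|G+\Delta|^{q-2}\ge S^{q-2}$, because $q>4$. Completing the square in (4.1) shows that no estimator reduces the posterior loss of $X_j$ by more than $CS^{q-2}\|\Delta\|^2$.

Now condition on $y$ alone. One has $X_j-\mu_j=B_je_0+\xi_{j0}$, where $e_0\sim N((1-\alpha)y,\alpha)$ given $y$. Also

$$X_j-\alpha\hat B_jy=\tau^2\Big\{(1+|e|^2)\xi_{j0}+yB_j-y\sum_{l\ge1}e_l\xi_{jl}\Big\}+(1-\alpha)\hat B_jy,$$

and $E[\hat B_j^4\mid y]\le3$. The Cauchy–Schwarz and Jensen inequalities therefore give

$$\begin{aligned}E\big[S^{q-2}\|\Delta\|^2\mid y\big]&\le E\big[|X_j-\mu_j|^{2q-4}\mid y\big]^{1/2}E[\Delta^4\mid y]^{1/2}\\&\lesssim\Big(1+\frac{|y|}{T^2}\Big)^{q-2}\Big(\frac1{1+y^2}+\frac{y^2}{T^4}\Big).\end{aligned}$$

Since $y\sim N(0,1+T^2)$, it follows that

$$E|\delta_j-\mu_j|^q-E|X_j-\mu_j|^q\ge-C/T. \tag{4.4}$$

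**THEOREM 3.** *Let $p\ge1$, $n\ge1$ and $q>n+3$. If the risk of $\delta$ under (1.1) is at most that of $X$ for all $\mu$ and all positive definite $\Sigma$, then $\delta=X$ almost surely. In particular, $X$ is admissible and is the unique minimax estimator.*

**PROOF.** The Bayes risk of $X$ under (4.2) is finite. Adding (4.3) and the inequalities (4.4) gives

$$\sigma^{q-2}\,T\,E(\delta_1-\alpha X_1)^2\le C(1+\sigma^q/T).$$

Let $z_1$ denote the first row of $Z$, and let $\mathbf r$ denote rows $2,\dots,p$ of $(X,Z)$. Let $f(y,e,\mathbf r)$ be the conditional density of $(e,\mathbf r)$ given $y$. It is continuous and strictly positive, and it depends on neither $\sigma$ nor $T$.

As $T\to\infty$, $T$ times the density of $y$ tends to $(2\pi)^{-1/2}$. By Fatou's lemma,

$$\sigma^{q-n-3}\int(\delta_1-x_1)^2f(x_1/\sigma,z_1/\sigma,\mathbf r)\,dx_1\,dz_1\,d\mathbf r\le C.$$

Let $\sigma\to\infty$. Since $q>n+3$, Fatou's lemma gives $\int(\delta_1-x_1)^2f(0,0,\mathbf r)=0$. Hence $\delta_1=X_1$ almost everywhere. The same argument applies to each coordinate. □

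## 5. The diagonal case.

Suppose now that $\Sigma$ is known to be diagonal, as in Berger and Bock (1976). The prior (4.2) is no longer available, and the critical exponent changes.

**THEOREM 4.** *Let $\Sigma$ range over the positive definite diagonal matrices, and let the loss be (1.1).*

*(a) If $q>2n+6$, then $X$ is admissible and is the unique minimax estimator, for all $p\ge1$ and $n\ge1$.*

*(b) If $1<q<2n+6$, $p\ge3$ and $n\ge5$, then some estimator has everywhere strictly smaller risk than $X$.*

**PROOF.** (a) Suppose that the risk of $\delta$ nowhere exceeds that of $X$. Use (4.2) with all $B_j=0$ and $T=\sigma^{q/2}\ge1$. Inequality (4.3) is unchanged. Each other coordinate can gain at most its whole risk $c_q$. Hence $\sigma^{q-2}E(\delta_1-\alpha X_1)^2\le C$.

As $\sigma\to\infty$, the marginal density of $(X,Z)$ multiplied by $T\sigma^{n+1}$ has a strictly positive pointwise limit. Meanwhile $\sigma^{q-2}/(T\sigma^{n+1})=\sigma^{q/2-n-3}\to\infty$. Fatou's lemma gives $\delta_1=X_1$ almost everywhere, and likewise for the other coordinates.

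(b) Take $p=3$. By Theorem 2 one may assume $q>2$. Since $q<2n+6$, there is $a\in(0,1)$ with

$$r=\big[\tfrac12(q-2)-\tfrac14a(q+2)\big]_+<n/2.$$

Keep $y_j$ and $\kappa_j$ as in Section 3, and let $\eta=1/(2q+8)$. With new constants $A\ge1$ and $0<\gamma\le1$, define on $\mathbb R^3\times\mathcal T$

$$d_j=\sigma_j^{-q}(A+y_j^2),\qquad D=\Big(\sum_ld_l^\eta\Big)^{1/\eta},\qquad V_j=d_j^{-a/2}D^{a/2-1},$$

$$F_j=y_j(D^{-1}+\gamma V_j),\qquad h_j=\frac{2\sigma_j^{1-q}F_j}{1+\kappa_j^{1/2}}.$$

The sector argument of Section 3 gives $|D|\asymp\max_l|d_l|$. Also $|\sigma_j|^q|d_j|\ge\max(A,|y_j|^2)$ and $|1+\kappa_j^{1/2}|^2\ge1+|\kappa_j|$. Hence

$$|h_j|^2\lesssim\frac{|\sigma_j|^{2-q}}{(1+|\kappa_j|)\,|D|}.$$

Since $|D|\gtrsim|\sigma_j|^{-q}$, this implies (2.7). On $\mathcal T(\Sigma_0)$ one has both

$$|D|\gtrsim D_0\qquad\text{and}\qquad|D|\gtrsim\sigma_{0j}^{-q}\,y_{0j}^2\,s_j^{-(q+2)/2}.$$

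Their geometric mean, with weights $1-a/2$ and $a/2$, gives (2.8) with $U_j=\sigma_j^{qa/2}|y_j|^{-a}D^{a/2-1}$.

For real diagonal $\Sigma$, $\kappa_j=1$ and $\partial_j=\partial/\partial y_j$. Put $\pi_j=(d_j/D)^\eta$, so that $\sum_j\pi_j=1$. Since $\partial_j\log D=2\pi_jy_j/(A+y_j^2)$,

$$\partial_j(y_j/D)\ge\frac{1-2\pi_j}{D},\qquad\partial_j(y_jV_j)\ge(1-a-2\pi_j)V_j\ge\frac{1-a}2V_j-\frac CD.$$

The last step holds because $DV_j=\pi_j^{-a/(2\eta)}$ is bounded when $\pi_j>(1-a)/4$.

Let $\zeta=(\zeta_1,\zeta_2,\zeta_3)'$. In passing from $\mu$ to $X$, each $\log d_l$ changes by at most $A^{-1/2}|\zeta|$. So the logarithms of $D$, $\pi_j$ and $V_j$ change by at most $CA^{-1/2}|\zeta|$. With constants free of $A$ and $\gamma$, therefore,

$$\sum_jE_j[\partial_jF_j]\ge\frac{1-CA^{-1/2}-C\gamma}{D(\mu)}+c\gamma\sum_jV_j(\mu).$$

Fix $A$ large and $\gamma$ small. By (3.9), the left side of (2.9) is $\gtrsim\sum_jV_j(\mu)$. By (3.15), the right side is $\lesssim\sum_jV_j(\mu)$. Theorem 1 now applies. □

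If only $X$ and the diagonal of $W$ are observed, part (b) remains true by the Rao–Blackwell theorem.

As an illustration, take six observations in any dimension $p\ge3$, and let $8<q<16$. The sample mean is then inadmissible if the coordinates are known to be uncorrelated, and admissible if the covariance matrix is unrestricted.

The results do not decide the endpoints $q=n+3$ and $q=2n+6$, nor the exponents below them when $n\le4$. The estimators constructed here serve to locate the boundary of the Stein effect, and no claim is made that their improvement is large enough for practical use.
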